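\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{dfn}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\bx}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\id}{\mathrm{id}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Exact Matching and Nonlinear Stabilization of\\
Linearly Controllable Discrete Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider smooth discrete mechanical systems whose linearization at an
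equilibrium is controllable, has no gyroscopic terms, and has positive inertia in
the unactuated variables. Every such equilibrium is shown to become Lyapunov stable
under a discrete controlled Lagrangian that matches the given system exactly. The
discretization and the degree of underactuation are otherwise arbitrary. The
feedback is static for one degree of underactuation and may use controller
variables in general. Stability comes from a sequence of invariant spheres, which
are created by shaping the actuated variables alone. The result is applied to the
cart-pendulum on an incline and to digital control with piecewise constant inputs.
\end{abstract}

\section{Introduction}

Stabilization by controlled Lagrangians goes back to Bloch, Leonard, and Marsden
\cite{BLM}, and potential shaping was added by Bloch, Chang, Leonard, and Marsden
\cite{BCLM}. For the Hamiltonian counterpart see Ortega, Spong, G\'omez-Estern, and
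Blankenstein \cite{OSGB}. The method has two steps. One finds a feedback for which
the closed loop is again Lagrangian, and one then deduces nonlinear stability from
the definiteness of the new energy.

Bloch, Leok, Marsden, and Zenkov \cite{B05,B06,B10} carried the method over to
variational discretizations and met a difficulty at each step. To stabilize all
variables of the cart-pendulum they had to insert a nonconservative force $w_k$
into the discrete Euler--Lagrange equations. Moreover, without dissipation they
obtained only spectral stability, although their simulations stayed bounded for
$10^6$ steps.

Removing $w_k$ would not by itself settle the second point. A discrete Lagrangian
system generally has no conserved energy, and with two or more degrees of freedom
its KAM tori do not separate phase space. Indeed, Douady \cite{Dou} constructed
smooth symplectic maps with Lyapunov unstable elliptic fixed points and any
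prescribed nondegenerate Birkhoff normal form. See Fayad \cite{Fay} for analytic
examples of instability and a survey.

In this paper both difficulties are resolved, locally and in the $C^\infty$ class,
under assumptions (A1)--(A3) below on the equilibrium and its linearization.
Theorem~\ref{main} provides a discrete controlled Lagrangian that matches the given
discretization with no extra force and whose equilibrium is \emph{Lyapunov stable}.
In place of a definite energy we construct invariant spheres of codimension one
that shrink to the equilibrium. The main obstacle is that the term we add to the
Lagrangian cannot depend on the unactuated variables, so it acts directly only on a
cone of spatial frequencies. We choose spheres with corners, all of whose faces
have normals in that cone, and show that along such a sphere the cone suffices.

Adding a Lagrangian controller at the actuated variables is a familiar device; see
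Ortega, Lor\'ia, Kelly, and Praly \cite{OLKP}. Hamiltonian control terms have been
used to restore invariant tori by Vittot, Chandre, Ciraolo, and Lima \cite{VCCL},
and to improve long-time stability of elliptic fixed points by Sansottera,
Giorgilli, and Carletti \cite{SGC}. Their terms may depend on all variables.
Cancelling the Birkhoff invariants with a free function of few variables, which is
our first nonlinear step, is an idea of Treschev \cite{Tre} for billiards. Digital
passivity-based designs, such as that of Mattioni and Borja \cite{MB}, do not seek a
variational closed loop.

Sections \ref{s:mech} and \ref{s:match} describe the setting and state the main
theorem. The linear design is given in Section \ref{s:quad}. Section \ref{s:av}
solves the averaged shaping equation, and Section \ref{s:stab} constructs the
spheres. The cart-pendulum and digital control are treated in Sections
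\ref{s:cart} and \ref{s:dig}.

\section{Discrete Mechanics with Controls}\label{s:mech}

We follow Marsden and West \cite{MW}. Smooth means $C^\infty$. Write
$q=(\phi,s)\in\R^\nu\times\R^{n-\nu}$, $1\le\nu<n$, where $\phi$ is unactuated and
$s$ is actuated. A discrete Lagrangian $L^d(q_0,q_1)$, smooth near $(0,0)$, defines
the controlled equations
\begin{equation}\label{plant}
D_2L^d(q_{k-1},q_k)+D_1L^d(q_k,q_{k+1})=(0,u_k).
\end{equation}
It is \emph{regular} if $D_1D_2L^d(0,0)$ is invertible. Near an equilibrium at the
origin, the unforced equations of a regular Lagrangian define a symplectic
\emph{update map} $(q_{k-1},q_k)\mapsto(q_k,q_{k+1})$.

Put $M=-D_1D_2L^d(0,0)$ and $K=(D_1D_1+D_2D_2)L^d(0,0)$, and let $M_\phi$, $K_\phi$
be the first $\nu$ rows of these matrices. Our assumptions are:
\begin{itemize}
\item[(A1)] $q_k\equiv0$ solves \eqref{plant} for some constant input;
\item[(A2)] $M$ is symmetric and its $\phi\phi$ block is positive-definite;
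\item[(A3)] $cM_\phi-K_\phi$ has rank $\nu$ for every $c\in\mathbb C$.
\end{itemize}
The linearized unactuated equations are $M_\phi(q_{k+1}+q_{k-1})=K_\phi q_k$, so
(A3) is the Hautus test for controllability. Symmetry of $M$ excludes gyroscopic
terms from the linearization. For example, the midpoint rule applied to kinetic
minus potential energy, with mass matrix $\mathsf M$ and potential Hessian
$\mathsf V$ at the equilibrium, gives
\begin{equation}\label{mid}
M=\mathsf M/h+h\mathsf V/4,\qquad K=2\mathsf M/h-h\mathsf V/2 .
\end{equation}
For small steps $h$ the assumptions then hold whenever the continuous-time
linearization is controllable.

\section{Exact Matching}\label{s:match}

We use discrete controlled Lagrangians of the form
\begin{equation}\label{LC}
L^d_C=L^d(q_0,q_1)+C(s_0,y_0,s_1,y_1),
\end{equation}
where $y$ is a possibly empty list of controller variables. The $\phi$-equations of
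$L^d_C$ are identical to those of \eqref{plant}. Its $s$-equations are those of
\eqref{plant} with
\[
u_k=-\frac{\partial}{\partial s_k}
\big[C(s_{k-1},y_{k-1},s_k,y_k)+C(s_k,y_k,s_{k+1},y_{k+1})\big],
\]
and its $y$-equations update the controller. If $L^d_C$ is regular, its update map
expresses $u_k$ and $y_{k+1}$ through the data at times $k-1$ and $k$. Thus
\emph{every regular Lagrangian \eqref{LC} matches \eqref{plant} exactly, by a causal
feedback}. The problem is to choose $C$ so that the equilibrium is stable.

\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)}. There is a smooth function $C$, with at most
$n(n-1)/2+1$ controller variables, such that $L^d_C$ is regular and the origin is a
Lyapunov stable fixed point of its update map $T$. More precisely, the origin has
arbitrarily small open neighborhoods $U$ with $T(U)=U$, each bounded by a
topological sphere.

If the $2\nu$ rows of $M_\phi$ and $K_\phi$ are linearly independent, no controller
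variables are needed. This is always the case when $\nu=1$.
\end{theorem}

The theorem follows from Lemma \ref{quad} and Theorem \ref{nonlin} below.

\smallskip
\emph{Remark.} A symplectic map preserves volume, so asymptotic stability is
impossible for a closed loop of this kind.

\section{Shaping the Quadratic Terms}\label{s:quad}

Constants and terms $f(q_1)-f(q_0)$ do not affect the equations and will be dropped.
By (A1), a linear term in $C$ removes the linear part of $L^d$. The quadratic part
of \eqref{LC} is then
\[
L_0=\tfrac14\big(q_0^TKq_0+q_1^TKq_1\big)-q_0^TMq_1 .
\]
Here we have appended $y$ to $s$, so that $q\in\R^N$. The symmetric matrices $M$ and
$K$ can be chosen freely, except that their first $\nu$ rows are $(M_\phi,0)$ and
$(K_\phi,0)$.

Suppose that $M$ is invertible and that, in linear coordinates $x_1,\dots,x_N$, the
equations of $L_0$ are
\begin{equation}\label{modes}
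x_{j,k+1}+x_{j,k-1}=2\cos\theta_j\;x_{j,k},\qquad 0<\theta_j<\pi .
\end{equation}
Identify $(q_0,q_1)$ with $z\in\mathbb C^N=\R^{2N}$ by
$x_{j,0}=\operatorname{Re}(e^{-i\theta_j/2}z_j)$ and
$x_{j,1}=\operatorname{Re}(e^{i\theta_j/2}z_j)$. The update map becomes the rotation
$Rz=(e^{i\theta_j}z_j)$. It belongs to the torus $G$ of all rotations of the
coordinates $z_j$, whose generators we denote by $Y_1,\dots,Y_N$. Let
\[
Pz=(s_0,s_1),\qquad \cN=\ker P,\qquad \dim\cN=2\nu .
\]
A dot denotes the Euclidean scalar product.

\begin{dfn}
Such an $L_0$ is \emph{admissible} if $\theta$ is Diophantine, that is,
$|e^{il\cdot\theta}-1|\ge c|l|^{-\tau}$ for some $c,\tau>0$ and all
$l\in\Z^N\setminus0$, and if there is $\xi\in\cN^\perp$ such that
\begin{equation}\label{T}
x\in\cN\ \text{ and }\ \xi\cdot Y_jx=0\ \text{ for all } j
\quad\Longrightarrow\quad x=0 .
\end{equation}
\end{dfn}

\begin{lemma}\label{quad}
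Under \textup{(A1)--(A3)}, $L_0$ can be made admissible with $N=n(n+1)/2+1$. If the
rows of $M_\phi$ and $K_\phi$ are independent, it can be made admissible with $N=n$.
\end{lemma}

\begin{proof}
Put $a_j=\partial x_j/\partial\phi\in\R^\nu$. The points of $\cN$ are
\[
z_j=\frac{a_j\cdot\alpha}{\cos(\theta_j/2)}+i\,\frac{a_j\cdot\beta}{\sin(\theta_j/2)},
\qquad \alpha,\beta\in\R^\nu .
\]
Write $\xi_j=\lambda_j\cos(\theta_j/2)+i\mu_j\sin(\theta_j/2)$. Then
$\xi\in\cN^\perp$ means $\sum\lambda_ja_j=\sum\mu_ja_j=0$, and \eqref{T} means that
the equations
\begin{equation}\label{T2}
\mu_j\tan^2(\theta_j/2)\,a_j\cdot\alpha=\lambda_j\,a_j\cdot\beta,\qquad j=1,\dots,N,
\end{equation}
force $\alpha=\beta=0$. Below, $c_j=2\cos\theta_j$.

\emph{Independent rows.} Linear changes $(\phi,s)\mapsto(A_1\phi+A_2s,A_3s)$ preserve
the problem. They reduce it to $M_\phi=(I,0)$ and $K_\phi=(\diag(b_i),I_\nu,0)$.
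Choose a Diophantine $\theta$ with no $c_j$ equal to any $b_i$. We make $L_0$ a
direct sum of $\nu$ systems in the pairs $(\phi_i,s_i)$ and of oscillators in the
remaining $s_i$. For a pair with parameter $b$ and assigned values $c_1,c_2$, take
\[
cM-K=\begin{pmatrix}c-b&-1\\-1&f(c)\end{pmatrix},\qquad
f(c)=\frac1{c-b}\Big(1-\frac{(c-c_1)(c-c_2)}{(b-c_1)(b-c_2)}\Big).
\]
The function $f$ is affine and nonconstant. The determinant vanishes at $c_j$, with
null vector $v_j=(1,c_j-b)$. The coordinates $x_j=v_j^TMq$ satisfy \eqref{modes} and
have $\partial x_j/\partial\phi_i=1$. Take $\lambda=\mu=(1,-1)$ on each pair and zero
elsewhere. Since the two angles of a pair differ, \eqref{T2} has only the zero
solution.

\emph{General case.} First adjust the $ss$ block so that the $n\times n$ matrix $M$
is positive-definite. By (A3),
\[
\mathcal V=\{(c,v)\in\R\times\R^n:(cM_\phi-K_\phi)v=0\}
\]
is an analytic vector bundle over $\R$, hence a connected analytic manifold. It
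contains an $M$-orthonormal eigenbasis of $M^{-1}K$. Therefore, as $(c,v)$ ranges
over $\mathcal V$, the vectors $M_\phi v$ span $\R^\nu$, and the span $\mathcal E$ of
the matrices $vv^T$ contains $M^{-1}$.

Let $N=n(n+1)/2+1>\dim\mathcal E$. By analyticity, almost every $N$-tuple of points
$(c_j,v_j)\in\mathcal V$ has two properties: any $\dim\mathcal E$ of the matrices
$v_jv_j^T$ form a basis of $\mathcal E$, and any $\nu$ of the vectors $M_\phi v_j$
form a basis of $\R^\nu$. Choose such a tuple with $c_j=2\cos\theta_j$ and $\theta$
Diophantine. Each $v_jv_j^T$ occurs in a linear relation among these matrices, so we
can write $M^{-1}=\sum w_jv_jv_j^T$ with all $w_j\ne0$.

Let $W=\diag(w_j)$, and let $V$ have columns $v_j$. Complete $V$ to an invertible
matrix $\hat V$ by adding rows that are $W$-orthogonal to those of $V$. This is
possible because $VWV^T=M^{-1}$ is invertible. Define the symmetric matrices
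\[
\hat M=\hat V^{-T}W^{-1}\hat V^{-1},\qquad
\hat K=\hat V^{-T}W^{-1}\diag(c_j)\hat V^{-1}.
\]
Then $\hat M$ is block diagonal with first block $M$. The first $\nu$ rows of
$\hat K\hat V=\hat M\hat V\diag(c_j)$ are $M_\phi V\diag(c_j)=K_\phi V$, so those of
$\hat K$ are $(K_\phi,0)$. Thus $\hat M,\hat K$ is a permitted choice. The
coordinates $x=\hat V^{-1}q=W\hat V^T\hat Mq$ satisfy \eqref{modes}, with
$a_j=w_jM_\phi v_j$.

Finally, $N\ge2n\ge2\nu+2$. Let $\lambda$ and $\mu$ be nontrivial linear relations
among two disjoint sets of $\nu+1$ vectors $a_j$. All their coefficients on these
sets are nonzero. Hence \eqref{T2} gives $\beta=0$ from the first set and $\alpha=0$
from the second.
\end{proof}

\section{The Averaged Shaping Equation}\label{s:av}

Fix an admissible $L_0$, and let $\operatorname{pr}$ be the orthogonal projection
onto $\cN$. Condition \eqref{T} says that $\gamma\mapsto\operatorname{pr}(\gamma\xi)$
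is a submersion at the identity of $G$. Hence every vector close to $\xi$ can be
moved by a small rotation to a vector of $\cN^\perp$ satisfying \eqref{T}. In
particular $G\cN^\perp$ has interior, so that
\begin{equation}\label{uniq}
\text{a $G$-invariant polynomial that vanishes on $\cN^\perp$ is zero.}
\end{equation}
We may also assume that $|\xi|=1$ and that all $\rho_j=|\xi_j|$ are positive. Put
$\rho_0=\min\rho_j$ and
\[
\Omega=\Big\{z:\sum_{j=1}^N\rho_j|z_j|<\rho_0\Big\},\qquad \Sigma=\partial\Omega .
\]
The topological sphere $\Sigma$ is $G$-invariant and lies in
$\{\rho_0\le|z|\le1\}$. At each of its smooth points the unit normal belongs to
$G\xi$.

Let $\av g$ be the average of $g$ over $G$. A function is \emph{flat} on a set if
it vanishes there with all its derivatives. For smooth functions defined near
$\Sigma$ we write
\[
g\sim g'\quad\text{if $\av{g-g'}$ is flat on $\Sigma$.}
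\]
This relation passes to $C^\infty$ limits. We have $g\sim g\circ\gamma$ for
$\gamma\in G$, and the derivative $Y_jg$ of $g$ along a generator satisfies
$Y_jg\sim0$.

Let $B_\rho$ be the closed ball of radius $\rho$ about $0$, and put $B=B_3$. Fix a
cutoff $0\le\chi_0\le1$ supported in $B$ and equal to $1$ on $B_2$. Throughout,
$\Theta$ is a diffeomorphism equal to the identity outside $B$. We write
$\|\cdot\|_r$ for the $C^r$ norm, with $r$ rounded up, and
$[\Theta]_r=\|\Theta-\id\|_r$. The integer $\ell$ depends only on $N$ and is enlarged
finitely many times. Constants in $\lesssim$ may depend on $r$, but not on the
functions, maps, or frequencies being estimated. We use the standard interpolation
inequalities and tame estimates \cite[Part II, \S2]{Ham}: when low norms are bounded,
products, compositions, and inverses of near-identity maps obey bounds that are
linear in the highest norms.

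\begin{theorem}\label{avg}
There is a compact annulus $A\subset\R^{2N-2\nu}\setminus0$, centered at $0$, with the
following property. If $[\Theta]_\ell$ is small enough, then for every smooth real
$g$ supported in $B$ there is a smooth real $C$ supported in $A$ such that
$C\circ P\circ\Theta\sim g$ and, for all $r$,
\[
\|C\|_r\lesssim\|g\|_{5r/4+\ell}+[\Theta]_{5r/4+\ell}\,\|g\|_\ell .
\]
\end{theorem}

In the proof, functions are complex-valued, and those supported in $B$ are also
regarded as $2\pi$-periodic. In this section $k\in\Z^{2N}$ is a frequency,
$e_k=e^{ik\cdot z}$, and
\[
|g|_r=\sum_k(1+|k|)^r|\hat g(k)|,\qquad
\|g\|_r\lesssim|g|_r\lesssim\|g\|_{r+2N+1}\quad(r\in\mathbb N).
\]
Let $\Gamma_\delta$ be the set of $k\neq0$ with
$\operatorname{dist}(k/|k|,G\xi)<\delta$.

We first treat frequencies in this cone. The argument adapts the ellipticity of the
normal operator of a Radon transform \cite{GS}, and the fact that inversion
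preserves off-diagonal decay \cite{Jaf}.

\begin{lemma}\label{cone}
There is $\delta>0$ such that, for small $[\Theta]_\ell$ and all $k\in\Gamma_\delta$,
we have $e_k\sim C_k\circ P\circ\Theta+g_k$. Here $C_k$ is supported in a fixed
compact set not containing $0$, $g_k$ is periodic, and
\[
\|C_k\|_r\lesssim|k|^\ell\big(|k|^r+[\Theta]_{r+\ell}\big),\qquad
|g_k|_r\lesssim1+[\Theta]_{r+\ell}.
\]
\end{lemma}

\begin{proof}
\emph{An approximate solution.} By \eqref{T}, some $2\nu$ of the $Y_j$ generate
rotations $\gamma_t$, $t\in\R^{2\nu}$, such that
$\Xi_0(t)=\operatorname{pr}(\gamma_t\xi)$ embeds a small closed ball about $t=0$.
Note that $\Xi_0(0)=0$. Take a smooth $\beta\ge0$ supported inside this ball, with
$\int\beta=1$ and $\beta(0)>0$, and put $c_0=\beta(0)/|\det D\Xi_0(0)|$.

Let $\mathcal S=\{\rho_0/2\le|z|\le2\}$. By \eqref{T}, $\sum(\xi\cdot Y_jz)^2>0$ on
$\cN\cap\mathcal S$. Hence there is a smooth $\kappa\ge0$, vanishing near $0$, such
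that
\[
\sigma(z)=c_0\,\kappa(Pz)+\sum_j(\xi\cdot Y_jz)^2>0\quad\text{on }\mathcal S .
\]
Let $\chi_1$ be supported inside $\mathcal S$ and equal to $1$ near $\Sigma$, and put
$b=\chi_1/\sigma$. For $\Lambda\ge1$ and a unit vector $\omega$ with
$|\omega-\xi|<2\delta$, let $u=be^{i\Lambda\omega\cdot z}$ and define $C'$ by
\[
C'(Pz)=\Big(\frac\Lambda{2\pi}\Big)^{2\nu}\kappa(Pz)
\int\!\!\int_{\cN}\beta(t)\,u\big(\gamma_t^{-1}\Theta^{-1}(z+x)\big)\,dx\,dt .
\]
The right-hand side depends only on $Pz$. The function $C'$ is supported in
$P(B)\cap\operatorname{supp}\kappa$, and
$\|C'\|_r\lesssim\Lambda^{2\nu+1}(\Lambda^r+[\Theta]_r)$.

Compose with $\Theta$ and then, for each $t$, replace $z$ by $\gamma_tz$. The second
operation does not change the average. Thus
\begin{equation}\label{osc}
C'\circ P\circ\Theta\sim\Big(\frac\Lambda{2\pi}\Big)^{2\nu}
\iint\beta(t)\,\kappa(P\Theta(\gamma_tz))\,b(f)\,e^{i\Lambda\omega\cdot f}\,dx\,dt,
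\qquad f=\gamma_t^{-1}\Theta^{-1}\big(\Theta(\gamma_tz)+x\big).
\end{equation}
For $z\in B$ only $|x|\le6$ contributes. Since $f=z$ at $x=0$,
\[
\omega\cdot(f-z)=x\cdot\Xi,\qquad
\Xi(z,t,x)=\int_0^1\nabla_x(\omega\cdot f)(z,t,\tau x)\,d\tau\in\cN .
\]
For $\Theta=\id$ and $\omega=\xi$ we have $\Xi=\Xi_0(t)$ for all $z$ and $x$. So for
small $\delta$ and $[\Theta]_\ell$ we may use $\zeta=\Xi$ in place of $t$ as a variable
of integration. The right-hand side of \eqref{osc} becomes
$e^{i\Lambda\omega\cdot z}$ times
\[
\Big(\frac\Lambda{2\pi}\Big)^{2\nu}\iint e^{i\Lambda x\cdot\zeta}
\mathcal A(z,x,\zeta)\,dx\,d\zeta=\mathcal A(z,0,0)+O(\Lambda^{-1}).
\]
The amplitude $\mathcal A$ has uniformly bounded support in $(x,\zeta)$, and
$\|\mathcal A\|_r\lesssim1+[\Theta]_{r+2}$. By quadratic stationary phase
\cite[Lemma 7.7.3]{Hor}, the error has $C^r$ norm
$\lesssim\Lambda^{-1}\|\mathcal A\|_{r+4\nu+3}$. As $\delta$ and $[\Theta]_\ell$ tend
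to zero, $\mathcal A(z,0,0)$ tends to $c_0\kappa(Pz)b(z)$ in $C^{2N+1}(B)$.

Now add $-\Lambda^{-2}\sum Y_j^2u$, which has zero average and equals
$\big(b\sum(\omega\cdot Y_jz)^2+O(\Lambda^{-1})\big)e^{i\Lambda\omega\cdot z}$. We get
$C'\circ P\circ\Theta\sim Qe^{i\Lambda\omega\cdot z}$, where $Q$ is as close as we
wish to $\sigma b=\chi_1$ in $C^{2N+1}(B)$ once $\delta$, $[\Theta]_\ell$, and
$1/\Lambda$ are small. The function $a=\chi_1(\chi_1-Q)$ is supported in $B$, and
$Q=1-a$ near $\Sigma$.

Every $k\in\Gamma_{2\delta}$ has the form $\Lambda\gamma\omega$ with $\gamma\in G$;
put $a_k=a\circ\gamma^{-1}$ and $C_k'=C'$. We can now fix $\delta$ and $k_0$ so that,
for all $k$ in $\Gamma'=\{k\in\Gamma_{2\delta}:|k|\ge k_0\}$,
\[
C'_k\circ P\circ\Theta\sim(1-a_k)e_k,\qquad |a_k|_0\le\tfrac12,\qquad
|a_k|_r\lesssim1+[\Theta]_{r+\ell}.
\]

\emph{Removing $a_k$.} Define a linear operator by $\mathcal Te_k=a_ke_k$ for
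$k\in\Gamma'$ and $\mathcal Te_k=0$ otherwise. Expand $\mathcal T^je_k$ according to
its $j$ successive frequency shifts $l_1,\dots,l_j$, and use
$(1+|l_1+\dots+l_j|)^r\le j^r\sum_i(1+|l_i|)^r$. This gives
\[
|e_{-k}\mathcal T^je_k|_r\le j^{r+1}2^{1-j}\sup_{k'\in\Gamma'}|a_{k'}|_r,\qquad j\ge1.
\]
Hence $U=\sum_{j\ge0}\mathcal T^je_k$ satisfies
$|e_{-k}U|_r\lesssim1+[\Theta]_{r+\ell}$ and
$|U|_r\lesssim|k|^r+[\Theta]_{r+\ell}$. Since $e_k=U-\mathcal TU$,
\[
e_k=\sum_{k'\in\Gamma'}\hat U(k')(1-a_{k'})e_{k'}+\sum_{k'\notin\Gamma'}\hat U(k')e_{k'} .
\]
Put $C_k=\sum_{k'\in\Gamma'}\hat U(k')C'_{k'}$, and let $g_k$ be the second sum. The
bound on $C_k$ follows from that on $U$. If $k\in\Gamma_\delta$ and
$k'\notin\Gamma'$, then $1+|k'|\lesssim1+|k'-k|$. Thus
$|g_k|_r\lesssim|e_{-k}U|_r$.
\end{proof}

The next lemma moves every frequency into the cone. It is here that the shape of
$\Sigma$ is used.

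\begin{lemma}\label{shift}
For every $k$ we have $e_k\sim f_k+\tilde g_k$, where $f_k$ and $\tilde g_k$ are
periodic, all frequencies of $f_k$ lie in $\Gamma_\delta$, and
\[
|f_k|_r\lesssim(1+|k|)^{5r/4+\ell},\qquad|\tilde g_k|_r\lesssim1 .
\]
\end{lemma}

\begin{proof}
For bounded $k$ take $\tilde g_k=e_k$, so assume that $\Lambda=|k|$ is large. List the
nonempty subsets of $\{1,\dots,N\}$ as $J_1,\dots,J_m$ in order of nondecreasing
size. Put
\[
\eta=\frac1{10m},\qquad\Lambda_a=\Lambda^{1+2a\eta}\le\Lambda^{6/5},\qquad
\tau_a=\frac{\Lambda^\eta}{\Lambda_a},\qquad\mu=\lfloor\sqrt{\log\Lambda}\rfloor .
\]
Let $0\le\chi\le1$ be smooth, equal to $0$ on $[0,\frac12]$ and to $1$ on
$[1,\infty)$. Define
\[
\kappa_a=\prod_{j\in J_a}\chi\Big(\frac{|z_j|}{\tau_a}\Big),\qquad
\psi_a=\sum_{j\in J_a}\rho_j|z_j|+\sum_{j\notin J_a}\rho_j\operatorname{Re}z_j-\rho_0,
\qquad v=\prod_{a=1}^m\big(1-\kappa_ae^{i\Lambda_a\psi_a}\big).
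\]
On the support of $\kappa_a$ the function $\psi_a$ is smooth, $\nabla\psi_a\in G\xi$,
and derivatives of order $r\ge1$ are $O(\tau_a^{1-r})$. So $v$ is smooth and
$\|v\|_r\lesssim\Lambda^{6r/5}$. We split $e_k=e_kv^\mu+e_k(1-v^\mu)$.

\emph{The first term.} Fix $z\in\Sigma$ and start with the full index set. If the
current set is $J_a$ and contains some $j$ with $|z_j|<\tau_a$, delete that $j$ and
repeat. Since $|z|\ge\rho_0$, the process stops at a nonempty set $J_a$. Then
$\kappa_a(z)=1$. Each deleted $j$ was removed from a set with larger index, so
$|z_j|<\tau_{a+1}=\Lambda^{-\eta}/\Lambda_a$. As $z\in\Sigma$, this gives
$|\Lambda_a\psi_a(z)|\lesssim\Lambda^{-\eta}$.

Thus $|v|\lesssim\Lambda^{-\eta}$ on $\Sigma$, and by the gradient bound also within
distance $2\Lambda^{-2}$ of $\Sigma$. Because $\mu\to\infty$, each fixed derivative of
$v^\mu$ is smaller there than any power of $1/\Lambda$. Multiply $e_kv^\mu$ by a
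cutoff that is supported in this neighborhood, equals $1$ near $\Sigma$, and has
$C^r$ norm $\lesssim\Lambda^{2r}$. The product is equivalent to $e_kv^\mu$ and is
bounded in every norm.

\emph{The second term.} It is equivalent to $\chi_0e_k(1-v^\mu)$. This is a signed sum
of fewer than $2^{m\mu}\lesssim\Lambda$ functions
\[
\chi_0e_k\prod_a\big(\kappa_ae^{i\Lambda_a\psi_a}\big)^{\mu_a},\qquad
0\le\mu_a\le\mu,\quad\text{not all $\mu_a$ zero},
\]
each of $C^r$ norm $\lesssim(\mu\Lambda^{6/5})^r\lesssim\Lambda^{5r/4}$. In one such
function let $a$ be the largest index with $\mu_a>0$. The function is then
$be^{i\mu_a\Lambda_a\psi_a}$, where $b$ is supported in
$B\cap\operatorname{supp}\kappa_a$. Since $\Lambda$ and all $\Lambda_{a'}$ with $a'<a$
are at most $1/\tau_a$, we have $\|b\|_r\lesssim(\mu/\tau_a)^r$.

For $k'\notin\Gamma_\delta$, the gradient of $\mu_a\Lambda_a\psi_a-k'\cdot z$ has
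length $\gtrsim\mu_a\Lambda_a+|k'|$. Each integration by parts in the Fourier
coefficient at $k'$ therefore gains a factor
\[
\frac{\mu/\tau_a}{\Lambda_a+|k'|}\lesssim
\frac{\Lambda_a^{1-\eta/2}}{\Lambda_a+|k'|}\le(\Lambda+|k'|)^{-\eta/2}.
\]
So the part of $\chi_0e_k(1-v^\mu)$ with frequencies outside $\Gamma_\delta$ is
bounded in every norm. Together with the first term it forms $\tilde g_k$. The
remaining part is $f_k$.
\end{proof}

\begin{lemma}\label{dense}
The smooth periodic functions $g$ such that $g\sim D\circ P$ for some
$D\in C_c^\infty(\R^{2N-2\nu}\setminus0)$ are dense in the $C^\infty$ topology.
\end{lemma}

\begin{proof}
Let a distribution $\varrho$ annihilate this subspace. It annihilates every
$g\sim0$, so it is supported on $\Sigma$ and is $G$-invariant. Regard it as a
compactly supported distribution on $\R^{2N}$. Its push-forward by $P$ is supported
at $0$. Hence its Fourier transform, an entire $G$-invariant function, restricts to
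a polynomial on $\cN^\perp$. By \eqref{uniq}, all its homogeneous Taylor terms of
large degree vanish. The Fourier transform is thus a polynomial, and $\varrho$ is
supported at $0\notin\Sigma$. So $\varrho=0$, and the Hahn--Banach theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{avg}]
Expand a smooth periodic $g$ in a Fourier series, apply Lemma \ref{shift}, and then
apply Lemma \ref{cone}. We obtain linear operators with
$g\sim(\mathcal Bg)\circ P\circ\Theta+\mathcal Kg$ and, for a fixed integer $\ell_0$,
\begin{equation}\label{BK}
\|\mathcal Bg\|_r\lesssim|g|_{5r/4+\ell}+[\Theta]_{r+\ell}|g|_{\ell},\qquad
|\mathcal Kg|_r\lesssim(1+[\Theta]_{r+\ell})|g|_{\ell_0}.
\end{equation}
In particular, $|\mathcal Kg|_{\ell_0+1}\le c_1|g|_{\ell_0}$ with one constant $c_1$
for all $\Theta$ near the identity.

For each of the finitely many $k$ with $|k|\le4c_1$, Lemma \ref{dense} gives
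$e_k\sim D_k\circ P+d_k$ with $|d_k|_{\ell_0}\le1/(8c_1)$. Then
\[
e_k\sim D_k\circ P\circ\Theta+d'_k,\qquad
d_k'=d_k+(D_k\circ P-D_k\circ P\circ\Theta).
\]
The bracket is supported in $B$, and $|d_k'|_{\ell_0}\le1/(4c_1)$ if $[\Theta]_\ell$
is small. Substitute these relations for the low modes of $\mathcal Kg$. This gives
new operators $\mathcal B',\mathcal K'$ with the same properties, including
\eqref{BK}. All $\mathcal B'g$ are supported in one annulus $A$. The high and the low
modes each contribute at most $\frac14|g|_{\ell_0}$ to $|\mathcal K'g|_{\ell_0}$, so
$|\mathcal K'g|_{\ell_0}\le\frac12|g|_{\ell_0}$.

The Neumann series now solves $g'=g+\mathcal K'g'$ with
$|g'|_{\ell_0}\le2|g|_{\ell_0}$. By \eqref{BK},
$|g'|_r\lesssim|g|_r+(1+[\Theta]_{r+\ell})|g|_{\ell_0}$ for every $r$. Finally,
$g=g'-\mathcal K'g'\sim(\mathcal B'g')\circ P\circ\Theta$, and we take
$C=\operatorname{Re}\mathcal B'g'$.
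\end{proof}

\section{Stabilization of the Closed-Loop System}\label{s:stab}

We look for a normal form by Newton's method, in the spirit of Herman's approach to
KAM theory \cite{Fej}.

Use $q=q_0$ and $p=-D_1L_0(q_0,q_1)$ as canonical coordinates on $\R^{2N}$, and put
$\vartheta=p\cdot dq$. Then $z=(q(z),q(Rz))$ and $dL_0=R^*\vartheta-\vartheta$. For a
small smooth $F$ supported in $B$, let $X_F=(\partial_pF,-\partial_qF)$ and
\[
m_F=(\id-\tfrac12X_F)^{-1},\qquad\Phi_F=2m_F-\id,\qquad
S_F=(p\cdot\partial_pF-F)\circ m_F .
\]
The map $\Phi_F$ is one step of the implicit midpoint rule, and
$\Phi_F^*\vartheta-\vartheta=dS_F$. Define
\[
\Theta_F(z)=\big(q(\Phi_Fz),\,q(\Phi_FRz)\big),\qquad
\cL(F)=(L_0+S_F\circ R-S_F)\circ\Theta_F^{-1}.
\]
The map $\Theta_F$ is close to the identity and equal to it outside $B$. Since
\begin{equation}\label{gen}
d(\cL(F)\circ\Theta_F)=(\Phi_FR)^*\vartheta-\Phi_F^*\vartheta ,
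\end{equation}
the discrete Lagrangian $\cL(F)$ has the solutions $q_k=q(\Phi_FR^kz)$.

Let a dot over a symbol denote its variation with $F$. Differentiating the definition
of $\Phi_F$ gives $\dot\Phi_F=D\Phi_F\,X_W$ with $W=\dot F\circ m_F$. Cartan's formula
then gives $\dot S_F=\vartheta(\dot\Phi_F)-W$. Together with \eqref{gen}, this yields
\begin{equation}\label{var}
\dot\cL\circ\Theta_F=W-W\circ R .
\end{equation}

Let $\mathcal X$ be the space of smooth triples $\bx=(F,H,C)$, where $F$ and $H$ are
supported in $B$, $H$ is flat on $\Sigma$, and $C$ is supported in $A$. Put
\[
\cF(\bx)=\cL(F)-L_0+H\circ\Theta_F^{-1}-\chi_0\,(C\circ P).
\]
This function is supported in $B$. For $\|\bx\|_\ell$ small, the tame estimates give
\begin{equation}\label{tame}
\|\cF(\bx)\|_r\lesssim1+\|\bx\|_{r+\ell},\qquad
\|D\cF(\bx)\bv\|_0\lesssim\|\bv\|_\ell,\qquad
\|D^2\cF(\bx)(\bv,\bv)\|_0\lesssim\|\bv\|_\ell^2 .
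\end{equation}

\begin{lemma}\label{inv}
There is $\delta_0>0$ such that, for $\|\bx\|_\ell<2\delta_0$ and smooth $g$ supported
in $B$, the equation $D\cF(\bx)\bv=g$ has a solution $\bv\in\mathcal X$ with
\begin{equation}\label{right}
\|\bv\|_r\lesssim\|g\|_{5r/4+\ell}+\|\bx\|_{5r/4+\ell}\,\|g\|_\ell
\quad\text{for all } r.
\end{equation}
\end{lemma}

\begin{proof}
Write $\bv=(\dot F,\dot H,\dot C)$ and $\Theta=\Theta_F$. By \eqref{var} the equation
reads
\[
W-W\circ R+\dot H-dH\,(D\Theta)^{-1}\dot\Theta=g',\qquad
g'=\big(g+\chi_0\,(\dot C\circ P)\big)\circ\Theta .
\]
Theorem \ref{avg}, applied to $-g\circ\Theta$, gives $\dot C$ such that $\av{g'}$ is
flat on $\Sigma$. Decompose $g'=\sum_{l\in\Z^N}g'_l$ by the characters of $G$, so
that $g'_l\circ R=e^{il\cdot\theta}g'_l$. Integration by parts on $G$ gives
$\|g'_l\|_r\lesssim|l|^{-j}\|g'\|_{r+j}$ for $l\neq0$ and every $j$. Set
\[
W=\sum_{l\ne0}\frac{g'_l}{1-e^{il\cdot\theta}},\qquad
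\dot F=W\circ m_F^{-1},\qquad
\dot H=\av{g'}+dH\,(D\Theta)^{-1}\dot\Theta .
\]
These functions are supported in $B$, and $\dot H$ is flat on $\Sigma$. By the
Diophantine condition each step loses only a fixed number of derivatives. So
\eqref{right} follows after enlarging $\ell$, which from now on also depends on
$\tau$.
\end{proof}

Call a family depending on $\epsilon>0$ \emph{negligible} if each of its $C^r$ norms
is $O(\epsilon^a)$ for every $a$. The loss in \eqref{right} is of the type treated by
\L ojasiewicz and Zehnder \cite{LZ}. We give the iteration because we need its
dependence on $\epsilon$.

\begin{lemma}\label{NM}
Let $\bx_\epsilon\in\mathcal X$ be bounded in every norm, with
$\|\bx_\epsilon\|_\ell\le\delta_0$. Let $g_\epsilon$ be negligible and supported in
$B$. Then for small $\epsilon$ there are $\bv_\epsilon\in\mathcal X$, forming a
negligible family, with
$\cF(\bx_\epsilon+\bv_\epsilon)=\cF(\bx_\epsilon)+g_\epsilon$.
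\end{lemma}

\begin{proof}
\emph{Smoothing.} Each component of $\mathcal X$ is the space of smooth functions flat
on some closed set $E$. Let $S^0_t$, $t\ge1$, be the usual convolution smoothing. Let
$\kappa_t$ equal $1$ near $E$, vanish at distance $2/t$ or more from $E$, and satisfy
$\|\kappa_t\|_r\lesssim t^r$. If $f$ is flat on $E$, then by Taylor's formula and the
standard bounds for $S_t^0$, the derivatives of $S_t^0f$ of any order $r'$ are
$\lesssim t^{r'-r}\|f\|_r$ on the support of $\kappa_t$. Hence
$S_t=(1-\kappa_t)S_t^0$ acts on $\mathcal X$, and for $r'\le r$,
\[
\|S_t\bv\|_r\lesssim t^{r-r'}\|\bv\|_{r'},\qquad
\|\bv-S_t\bv\|_{r'}\lesssim t^{r'-r}\|\bv\|_r .
\]

\emph{Iteration.} Put $t_0=1/\epsilon\ge2$, $t_{j+1}=t_j^{3/2}$, $\bx_0=\bx_\epsilon$,
and
\[
g_j=\cF(\bx_0)+g_\epsilon-\cF(\bx_j),\qquad D\cF(\bx_j)\bv_j=g_j,\qquad
\bx_{j+1}=\bx_j+S_{t_j}\bv_j,
\]
with $\bv_j$ from Lemma \ref{inv}. Below, $c\ge1$ denotes exponents depending only on
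$\ell$. Implied constants do not depend on $j$ or $\epsilon$.

Suppose $\|\bx_i\|_\ell<2\delta_0$ for $i\le j$ and $\|g_i\|_\ell\le1$ for $i<j$. For
$r>2\ell$ put $r'=\lfloor\frac45(r-2\ell-1)\rfloor$. By \eqref{tame} and
\eqref{right}, $\|\bv_i\|_{r'}\lesssim1+\|\bx_i\|_r$. Hence
\[
1+\|\bx_{i+1}\|_r\le K_r\,t_i^{\,r/5+c}\,(1+\|\bx_i\|_r)
\]
with a constant $K_r$. Since $t_0\cdots t_{j-1}\le t_j^2$ and $K_r^j\lesssim t_j$, we
get for all $r$
\[
\|\bx_j\|_r+\|g_j\|_r\lesssim t_j^{\,2r/5+c}.
\]
Suppose also that $\|g_j\|_0\le t_j^{-a}$. Interpolation with a sufficiently high norm
gives the first of the following bounds, and \eqref{right} gives the second:
\begin{equation}\label{vj}
\|g_j\|_r\lesssim t_j^{-a+2r/5+1},\qquad\|\bv_j\|_r\lesssim t_j^{-a+r/2+c}.
\end{equation}
The constants may now depend on $a$. By Taylor's formula and \eqref{tame}, with $r$
large,
\begin{equation}\label{gain}
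\|g_{j+1}\|_0\lesssim\|\bv_j\|_\ell^2+t_j^{\ell-r}\|\bv_j\|_r
\lesssim t_j^{-2a+\ell+2c}\le t_{j+1}^{-7a/6}
\qquad\text{if } a\ge a_0:=4(\ell+2c).
\end{equation}

Fix $a\ge a_0$ and take $\epsilon$ small. Then $\|g_0\|_0\le t_0^{-a}$. The bounds
\eqref{vj} keep $\|g_j\|_\ell\le1$ and $\sum_j\|S_{t_j}\bv_j\|_\ell<\delta_0$, and
\eqref{gain} gives $\|g_{j+1}\|_0\le t_{j+1}^{-a}$. So all our suppositions hold for
every $j$, by induction.

The sequence does not depend on $a$. For each fixed $\epsilon$ that is small enough
for $a_0$, repeated use of \eqref{gain} shows that $\|g_j\|_0$ decays faster than
every power of $t_j$. By \eqref{vj}, $\bx_j$ converges in every norm to a solution.
Moreover, \eqref{vj} gives $\|\lim\bx_j-\bx_0\|_r=O(\epsilon^{a-r/2-c})$ for every
large $a$.
\end{proof}

\begin{theorem}\label{nonlin}
Let $L=L_0+O(|z|^3)$ be a smooth discrete Lagrangian with $L_0$ admissible. There is a
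smooth $C(s_0,s_1)$, with no terms of degree below three at the origin, for which the
update map $T$ of $L+C$ has the following property. The origin has arbitrarily small
open neighborhoods $U$ such that $T(U)=U$ and $T|_{\partial U}$ is conjugate to
$R|_\Sigma$.
\end{theorem}

\begin{proof}
\emph{The Taylor series.} Every $G$-invariant homogeneous polynomial of degree $j$
has the form $\av{C_j\circ P}$ with $C_j$ homogeneous of degree $j$. To see this, use
the $G$-invariant inner product $(f,g)=f(\partial)g$ on polynomials of that degree.
An invariant $f$ orthogonal to all these averages is orthogonal to
$(\zeta\cdot z)^j$ for all $\zeta\in\cN^\perp$. So it vanishes on $\cN^\perp$, and
$f=0$ by \eqref{uniq}. As $\theta$ is nonresonant, it follows that every homogeneous
polynomial of degree $j$ has the form $F_j-F_j\circ R-C_j\circ P$.

The definition of $\cL$ applies also to germs $F=O(|z|^3)$. By \eqref{var}, adding
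$F_j$ to $F$ changes $\cL(F)$ by $F_j-F_j\circ R$ and terms of higher degree. Solving
degree by degree and applying Borel's lemma, we find smooth $F_*$ and $C_*$, both
starting in degree three, such that
\[
L_*-\cL(F_*)\ \text{ is flat at }0,\qquad\text{where } L_*=L+C_*\circ P .
\]

\emph{One barrier.} Write $f^\epsilon=\epsilon^{-2}f(\epsilon\,\cdot)$, so that
$\cL(F)^\epsilon=\cL(F^\epsilon)$. We say that a Lagrangian $L'$ has a \emph{barrier at
scale $\epsilon$} if
\begin{equation}\label{bar}
(L')^\epsilon=\cL(F)+H\circ\Theta_F^{-1}\quad\text{on }B_{3/2}
\end{equation}
for some $(F,H,0)\in\mathcal X$ with $\|(F,H,0)\|_\ell<\delta_0$.

Let $L'$ agree with $L_*$ near $0$. The functions $F_\epsilon=\chi_0F_*^\epsilon$ tend
to zero in every norm, and $(L')^\epsilon-\cL(F_\epsilon)$ is negligible on $B_{7/4}$.
Cut this difference off outside $B_{3/2}$ to obtain $g_\epsilon$, and apply Lemma
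\ref{NM} at $(F_\epsilon,0,0)$. We obtain a negligible $C_\epsilon$ such that
$L'+C_\epsilon^{1/\epsilon}\circ P$ has a barrier at scale $\epsilon$. The correction
$C_\epsilon^{1/\epsilon}$ is again negligible, and it is supported in $\epsilon A$.

\emph{Infinitely many barriers.} Suppose that $L'=L_*+D\circ P$, with $D=0$ near $0$,
has barriers $(F_i,H_i)$ at scales $\epsilon_1>\dots>\epsilon_j$, where
\begin{equation}\label{sep}
\epsilon_iA\cap P(\epsilon_{i'}B)=\emptyset\quad\text{for } i<i' .
\end{equation}
We start with $j=0$ and $D=0$. Create a barrier at a new scale $\epsilon$ as above.
For small $\epsilon$, \eqref{sep} persists with $\epsilon_{j+1}=\epsilon$.

The new correction may destroy the old barriers. We restore them in the order
$i=j,j-1,\dots,1$. Let $E_\epsilon$ be the sum of the corrections made to $D$ so far;
it is negligible. Apply Lemma \ref{NM} at the fixed triple $(F_i,H_i,0)$ with
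$g_\epsilon=\chi_0(E_\epsilon\circ P)^{\epsilon_i}$. This restores the $i$th barrier,
with negligibly changed $(F_i,H_i)$, by a further negligible correction supported in
$\epsilon_iA$. By \eqref{sep}, that correction does not affect \eqref{bar} at the
smaller scales.

After $j$ such steps all $j+1$ barriers are present, and the new $D$ vanishes near
$0$. Fix $\epsilon_{j+1}=\epsilon<2^{-j}$ so small that $D$ and all the old pairs
$(F_i,H_i)$ have changed by less than $2^{-j}$ in $C^j$.

As $j\to\infty$, the function $D$ and each pair $(F_i,H_i)$ converge in $C^\infty$. The
limit of $D$ is flat at $0$. With $C=C_*+\lim D$, the Lagrangian $L+C\circ P$ has
quadratic part $L_0$ and satisfies \eqref{bar} at every scale $\epsilon_i$, with data
of norm at most $\delta_0$.

\emph{Invariance.} We may assume that $\delta_0$ was chosen so small that
$[\Theta_F]_0<\rho_0/2$. Then $U_i=\epsilon_i\Theta_{F_i}(\Omega)$ contains $0$, and its
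closure lies in the interior of $\epsilon_iB_{3/2}$. Since $H_i$ is flat on $\Sigma$,
the Lagrangians $(L+C\circ P)^{\epsilon_i}$ and $\cL(F_i)$ have the same differential
on $\Theta_{F_i}(\Sigma)$. For $z\in\Sigma$, the solution $q_k=q(\Phi_{F_i}R^kz)$ of
the second Lagrangian satisfies
$(q_k,q_{k+1})=\Theta_{F_i}(R^kz)\in\Theta_{F_i}(\Sigma)$. It is therefore a solution
of the first as well.

For large $i$, the map $T$ is a diffeomorphism near $\overline U_i$, and we conclude
that
\[
T(\epsilon_i\Theta_{F_i}(z))=\epsilon_i\Theta_{F_i}(Rz),\qquad z\in\Sigma .
\]
Hence $T(U_i)$ is a bounded connected open set with boundary $\partial U_i$. The only
such set is $U_i$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{The Pendulum on an Inclined Cart}\label{s:cart}

Let $\phi$ be the angle of the pendulum from the upward vertical, $s$ the position of
the cart, and $\psi$ the inclination of the track, $|\psi|<\pi/2$. With pendulum mass
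$m$, length $l$, and total mass $\gamma$, the Lagrangian is
\[
L=\tfrac12\big(ml^2\dot\phi^2+2ml\cos(\phi-\psi)\,\dot\phi\dot s+\gamma\dot s^2\big)
-mgl\cos\phi+\gamma gs\sin\psi .
\]
As in \cite{B06}, take $L^d(q_0,q_1)=hL\big((q_0+q_1)/2,(q_1-q_0)/h\big)$.

\begin{corollary}
Let $0<h<2\sqrt{l/g}$, and let $(\theta_1,\theta_2)\in(0,\pi)^2$ be Diophantine. There
is a smooth $C(s_0,s_1)$ such that the upright equilibrium $(\phi,s)=(0,0)$ of
$L^d+C$ is Lyapunov stable, with eigenvalues $e^{\pm i\theta_1},e^{\pm i\theta_2}$.
\end{corollary}

\begin{proof}
Condition (A1) is clear. By \eqref{mid},
\[
M_\phi=\frac{ml}h\Big(l-\frac{gh^2}4,\ \cos\psi\Big),\qquad
K_\phi-2M_\phi=(hmgl,\,0).
\]
So (A2) holds and the two rows are independent. In the proof of Lemma \ref{quad} the
number $b$ is the ratio of their first entries, which exceeds $2$. Thus no angle is
excluded, and Theorem \ref{nonlin} applies.
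\end{proof}

\emph{Remark.} The values $h=0.05$\,s and $l=0.215$\,m simulated in \cite{B06} are
covered. The force $w_k$ of that paper carries the factor $1-\sigma+\sigma/\rho$ in
its gains, and this factor cannot vanish under its stability conditions $\sigma<0$,
$\rho<0$. The present controller is a different one, and it does not require a
definite energy.

\section{Digital Controller}\label{s:dig}

Theorem \ref{main} also applies to a continuous-time plant under sample and hold,
with no discretization error. Consider a smooth Lagrangian $L+u\cdot s$, where $L$ is
kinetic minus potential energy, with an equilibrium at $q=0$, $u=0$. In normal modes
the linearization is $\ddot x_i=-\omega_i^2x_i+b_i\cdot u$, where the real numbers
$\omega_i^2$ may have any sign.

\begin{corollary}
Suppose that this linearization is controllable and that $h^2\omega_i^2<\pi^2$ for all
$i$. Then there is a smooth finite-dimensional digital controller with sampling
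period $h$, using sampled positions only and producing piecewise constant inputs,
such that the exact sampled closed loop is the update map of a regular discrete
Lagrangian. Its equilibrium is Lyapunov stable, also between sampling instants.
\end{corollary}

\begin{proof}
Let $S(q_0,q_1,u)$ be the action of the small motion from $q_0$ to $q_1$ in time $h$
under the constant input $u$. It is smooth near $0$, because
$\sin(\omega_ih)/\omega_i>0$. Here and below, such quotients are defined by continuity
at $\omega_i=0$. Continuity of momentum at the sampling instants reads
\[
D_2S(q_{k-1},q_k,u_{k-1})+D_1S(q_k,q_{k+1},u_k)=0 .
\]
Introduce controller variables $\sigma_k$ and put $u_k=\sigma_k+\sigma_{k+1}$. These
equations are then the unactuated equations of $L^d=S(q_0,q_1,\sigma_0+\sigma_1)$,
with all of $q$ unactuated and $\sigma$ actuated.

Condition (A1) is clear. By time reversibility $L^d$ is symmetric in its two
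arguments, so $M$ is symmetric. The $i$th linearized equation is
\[
x_{i,k+1}+x_{i,k-1}-2\cos(\omega_ih)\,x_{i,k}
=\frac{1-\cos\omega_ih}{\omega_i^2}\;b_i\cdot(\sigma_{k+1}+2\sigma_k+\sigma_{k-1}),
\]
multiplied by $\omega_i/\sin\omega_ih>0$. This gives (A2). The rank in (A3) can drop
only at a value $c=2\cos\omega_ih>-2$, and only if the vectors $b_j$ with
$\omega_j^2=\omega_i^2$ are dependent. Controllability excludes this.

Apply Theorem \ref{main}. At time $kh$ the controller evaluates the update map on the
measured $q_{k-1},q_k$ and its own stored variables. This gives $\sigma_{k+1}$, and so
$u_k$. The plant then reaches exactly the predicted $q_{k+1}$, because the momentum
equation determines $q_{k+1}$ uniquely. On $[kh,(k+1)h]$ the position and velocity
are smooth functions of $(q_k,q_{k+1},u_k)$ that vanish at the origin, so they remain
small as well.
\end{proof}

\section{Conclusions}

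Under (A1)--(A3), exact discrete matching and stability for all time can be achieved
together, for a prescribed discretization and any degree of underactuation. Invariant
spheres take the place of the energy surfaces of the continuous theory. The result is
a local existence theorem. The shaping term is smooth and is obtained by a convergent
iteration from the exact model. We have not estimated the size of the stable region,
and we do not claim that the spheres survive modeling errors.

\end{document}
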